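\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,times}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[1]

\title[Threshold dividends with optional bail-outs]{Threshold dividends with optional bail-outs for spectrally negative Markov additive models under Cram\'er's condition: patient shareholders and large portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

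\begin{document}

\begin{abstract}
This paper studies the optimal dividend problem with regime switching and bounded dividend rates when shareholders have limited liability. They may cover a deficit at unit cost $\beta\in(1,\infty]$ or let the company fail, and $\beta=\infty$ is de Finetti's problem with ruin. The problem is not concave, and threshold strategies can fail to be optimal. For a spectrally negative Markov additive surplus satisfying the net profit condition and Cram\'er's condition, we prove that a regime-modulated refraction-reflection strategy with default levels is exactly optimal, for all $\beta$ at once, when the discount rates are scaled down far enough. If each regime satisfies these conditions, the same holds with fixed discount and switching rates for every sufficiently large portfolio. No shape or smoothness is required of the claim distributions. The proof expresses second differences of an auxiliary value function through a potential of a dual process, whose convexity follows from a Liouville theorem. An example shows that Cram\'er's condition cannot be replaced by any moment condition of subexponential order.
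\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} de Finetti's problem, limited liability, capital injection, regime switching, refracted L\'evy process, Cram\'er's condition, duality.}

\section{Introduction}

A central question about de Finetti's dividend problem is when the optimal strategy is described by a single threshold. If shareholders are \emph{obliged} to cover every deficit, the answer is very general. Barrier strategies are optimal for spectrally negative L\'evy processes \cite{APP}, and refraction-reflection strategies are optimal when the dividend rate is bounded \cite{PYY}. Noba, P\'erez and Yu \cite{NPY} extended the latter result to spectrally negative Markov additive processes, with one threshold for each regime. Two-sided jumps and more general Markov additive models have since been treated in \cite{MNPY,Noba}. These results need no condition on the shape of the claim distribution, because compulsory bail-outs make the problem concave.

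Shareholders, however, have limited liability, and will not pay more to rescue a company than it is worth. Once they may walk away, concavity is lost. Without capital injections the optimal strategy may have several bands \cite{Gerber,AM}. With bounded rates, threshold strategies can fail already for Erlang claims \cite[Remark 9]{KLP}. The standard positive results therefore restrict the shape of the L\'evy measure: a completely monotone density in \cite{Loeffen,KLP}, or a log-convex tail in \cite{LR}. Optional injections are well understood for diffusions \cite{LZ,RRS,GMRR}. With jumps, the rule of covering a deficit only up to a critical size appears in \cite{GK,AGLW}, for one regime and unbounded dividend rates. With regime switching and ruin, modulated barriers are optimal for Brownian models with positive drifts \cite{JP}, and for jump-diffusions with exponential or completely monotone jump densities under related conditions \cite{J15,J19}. The introduction of \cite{NPY} asks whether the barrier structure survives in more general regime-switching models, and that paper answers the question for compulsory bail-outs.

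The present paper takes the model of \cite{NPY}, with its bounded dividend rates, and removes the obligation. We assume a positive safety loading and Cram\'er's condition, and consider two situations. In the first, the discount rates are small, and some regimes may be unprofitable. In the second, the discount and switching rates are fixed, every regime satisfies the two conditions, and the portfolio is large. In both, Theorem \ref{main} shows that the following rule is \emph{exactly} optimal. In regime $i$, pay dividends at the maximal rate above a threshold $b(i)$, cover deficits up to a level $a(i)$, and default on larger ones. The required size or patience does not depend on the injection cost, so de Finetti's problem with ruin is included. Claim distributions may be multimodal, lattice or singular. Thus, with bounded rates and under these conditions, multiple bands are a feature of small or impatient companies. For heavy tails this is false (Proposition \ref{counter}).

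We do not compute the value of any candidate strategy. The proof has three steps.
\begin{itemize}
\item[(i)] We introduce an auxiliary problem in which dividends are paid, and solvency is checked, at Poisson times. As in \cite{JP,WWY,NPY}, its value is the fixed point of a contraction. Default and bail-out together enter its equation as a \emph{non-negative} source on the negative half-line.
\item[(ii)] Second differences of this value solve a linear forward equation. Hence they are obtained by integrating the source against second differences of a potential of a dual process. This uses the idea of Siegmund's duality \cite{Siegmund} and of Evans' adjoint method \cite{Evans}.
\item[(iii)] The dual process depends on the unknown optimal control. Nevertheless, Harnack inequalities and a Liouville theorem of Choquet--Deny type \cite{CD} show that its potentials are convex far below the dividend region, whatever that region is. The value function is then concave wherever dividends can be paid. For moderate injection costs, a dual process that is reset to the origin gives the same conclusion.
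\end{itemize}

Section \ref{sec2} collects facts on scale functions. Section \ref{sec3} formulates the problem and states the results. Section \ref{sec4} treats the auxiliary problem, and Section \ref{sec5} the dual process. Theorem \ref{main} is proved in Section \ref{sec6}, and Proposition \ref{counter} in Appendix \ref{secA}.

\section{Preliminaries on spectrally negative L\'evy processes}\label{sec2}

\subsection{Spectrally negative L\'evy processes}
Let $X$ be a L\'evy process without positive jumps whose paths are not monotone. We write $\Pi$ for its L\'evy measure on $(-\infty,0)$ and put $\psi(u):=\log\E_0[e^{uX(1)}]\in(-\infty,\infty]$ for $u\in\R$. Let $A$ and $\hat A$ be the generators of $X$ and $-X$.

For $\lambda>0$, the resolvent $G^\lambda f(x):=\E_x\int_0^\infty e^{-\lambda t}f(X(t))\,dt$ is convolution with an integrable function \cite[Corollary 8.9]{K}. For bounded Borel functions, $Af=k$ means that $f=G^\lambda(\lambda f-k)$ for one, equivalently every, $\lambda>0$. In that case Dynkin's formula applies to $f$, and the equation also holds in the sense of distributions. The same convention is used for $\hat A$.

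\subsection{Scale functions}
The following facts can be found in \cite[Chapter 8]{K} and \cite{KKR}. Fix $\lambda>0$ and let $\Phi>0$ solve $\psi(\Phi)=\lambda$. The scale function $W=W^{(\lambda)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(u)-\lambda)$ for $u>\Phi$. If $T$ is the exit time from $[0,z)$ and $0\le x\le z$, then
\begin{align}
\E_x[e^{-\lambda T};X(T)=z]&=\frac{W(x)}{W(z)},\label{exit}\\
\E_x\int_0^Te^{-\lambda t}f(X(t))\,dt&=\int_0^z\Big(\frac{W(x)W(z-y)}{W(z)}-W(x-y)\Big)f(y)\,dy.\label{res}
\end{align}
The function $W$ is log-concave on $(0,\infty)$. We write $W'$ for its left derivative, so that $\rho:=W'/W$ is non-increasing. Since $W'(0+)\in(0,\infty]$, the function $W'$ is bounded away from zero on every interval $(0,z]$.

If $\mathbf e$ is an independent exponential time of rate $\lambda$, then
\begin{equation}\label{WH}
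W(dx)-\Phi W(x)\,dx=\frac{\Phi}{\lambda}\,\bP_0\Big(-\inf_{t\le\mathbf e}X(t)\in dx\Big),\qquad x\ge0.
\end{equation}
This measure is finite and has unbounded support, so $\rho(x)>\Phi=\rho(\infty)$ for all $x>0$. Moreover,
\begin{equation}\label{WH2}
\int_{[0,\infty)}e^{ux}\big(W(dx)-\Phi W(x)\,dx\big)=\frac{\Phi+u}{\lambda-\psi(-u)}\qquad\text{if $u\ge0$ and $\psi(-u)<\lambda$.}
\end{equation}

\section{The dividend problem with optional bail-outs and regime switching}\label{sec3}

\subsection{Spectrally negative Markov additive processes}
Let $H$ be an irreducible Markov chain on a finite set $E$, possibly a singleton. Its generator is $Q=(q_{ij})$, its stationary law is $(\mu_i)$, and $q_i:=\sum_{j\ne i}q_{ij}$. While $H=i$, the surplus $X$ moves as a L\'evy process $X^i$ of the kind considered in Section \ref{sec2}, with characteristics $\psi_i,\Pi_i,A_i,G_i^\lambda$. At a transition from $i$ to $j$ it jumps by a fresh copy of a random variable $J_{ij}\le0$, where $J_{ij}:=0$ if $q_{ij}=0$. All these ingredients are independent.

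Let $F(u)$ be the matrix with diagonal entries $\psi_i(u)-q_i$ and off-diagonal entries $q_{ij}\E[e^{uJ_{ij}}]$. Where it is finite, let $\kappa(u)$ be its Perron--Frobenius eigenvalue. The function $\kappa$ is convex, $\kappa(0)=0$, and $\kappa'(0)$ is the long-run drift of $X$; see \cite[Chapter XI]{Asm}.

\subsection{The control problem}
A strategy $\pi=(l,R)$ consists of a progressively measurable dividend rate $l(t)\in[0,\delta(H(t))]$ and an adapted, right-continuous, non-decreasing injection process $R$ with $R(0-)=0$. The controlled surplus and the time of default are
\[
U(t):=X(t)-\int_0^tl(s)\,ds+R(t),\qquad \tau:=\inf\{t\ge0:U(t)<0\}.
\]
An injection may be made at the instant of a claim, but it is never compulsory. For $\beta\in(1,\infty]$ and $\Lambda(t):=\int_0^tr(H(s))\,ds$, put
\[
V_\pi(x,i):=\E_{(x,i)}\Big[\int_0^\tau e^{-\Lambda(t)}l(t)\,dt-\beta\int_{[0,\tau]}e^{-\Lambda(t)}dR(t)\Big],\qquad V:=\sup_\pi V_\pi .
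\]
When $\beta=\infty$ we require $R\equiv0$, and we use the convention $\infty\cdot0=0$.

\begin{assump}\label{as1}
For every $i\in E$ we have $r(i)>0$ and $0<\delta(i)<\infty$. If $X^i$ has bounded variation, its drift $c(i)$ exceeds $\delta(i)$.
\end{assump}

The last condition is the one imposed in \cite{KLP,NPY}. We now embed the model in a family indexed by a real number $N\ge1$.

\begin{assump}\label{as2}
One of the following holds.
\begin{itemize}
\item[(A)] \emph{Patient shareholders.} We have $\kappa'(0)>0$, and for some $\theta>0$ the matrix $F(-\theta)$ is finite with $\kappa(-\theta)>0$. In the $N$-th model, $r$ is replaced by $r/N$.
\item[(B)] \emph{Large portfolio.} For every $i$ we have $\psi_i'(0)>0$, and there is $\theta_i>0$ with $0<\psi_i(-\theta_i)<\infty$ and $\E[e^{-\theta_iJ_{ij}}]<\infty$ for all $j\neq i$. In the $N$-th model, $X^i(t)$ is replaced by $X^i(Nt)$ and $\delta$ by $N\delta$, while $Q$, $r$ and $(J_{ij})$ are unchanged.
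\end{itemize}
\end{assump}

Given the drift conditions, the other requirements hold, for instance, when all jumps have exponential moments of every order. They also hold when $J_{ij}=0$ and the claims are gamma or phase-type.

\subsection{Refraction-reflection strategies with default levels}
For $a,b:E\to[0,\infty)$, the strategy $\pi^{a,b}$ pays dividends at the rate
\[
l(t)=\delta(H(t))1_{\{U(t)>b(H(t))\}}.
\]
In a regime with $a(i)>0$, the surplus is reflected at zero until a jump creates a deficit larger than $a(i)$. That deficit is not covered. In a regime with $a(i)=0$, no capital is injected. A deficit created at a transition into $j$ is covered if and only if it is at most $a(j)$. Between transitions, $U$ is a refracted L\'evy process \cite{KL} or a refracted-reflected one \cite{PY}, so the strategy is well defined.

\begin{theorem}\label{main}
Under Assumptions \ref{as1} and \ref{as2}, there are $N_0,\ell<\infty$ with the following property. For every $N\ge N_0$ and every $\beta\in(1,\infty]$, there is $b:E\to[0,\infty)$ such that, in the $N$-th model,
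\[
V(x,i)=V_{\pi^{a,b}}(x,i)\quad\text{for all $x\ge0$ and $i\in E$,}\qquad\text{where } a(i):=V(0,i)/\beta .
\]
Moreover, each $V(\cdot,i)$ is concave on $[\ell,\infty)$.
\end{theorem}

\begin{remark}
Some lower bound on $N$ is necessary, by the Erlang example in \cite[Remark 9]{KLP}. Our $N_0$ comes from a compactness argument and is not explicit. It depends on $\delta$, and nothing is claimed for unbounded dividend rates.
\end{remark}

The exponential moments in Assumption \ref{as2} cannot be replaced by moments of any smaller order.

\begin{proposition}\label{counter}
Let $\varrho:[0,\infty)\to[0,\infty)$ satisfy $\varrho(z)/z\to0$ as $z\to\infty$. There is a Cram\'er--Lundberg process with one regime, positive mean and $\int e^{\varrho(|z|)}\Pi(dz)<\infty$ that has the following property. For $\beta=\infty$ and any $\delta>0$ smaller than the premium rate, there are arbitrarily small discount rates at which no strategy $\pi^{0,b}$ is optimal for all initial capitals.
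\end{proposition}

\subsection{Conventions for the proof}
Slowing time by the factor $N$ turns the $N$-th model of (B) into the model with data $X^i$, $\delta$, $Q/N$, $r/N$. This changes neither the values nor the strategies $\pi^{a,b}$. In Sections \ref{sec4}--\ref{sec6} we use this time scale. Thus $q_{ij}$, $q_i$ and $F_N$ refer to $Q$ in case (A) and to $Q/N$ in case (B). In both cases we put
\[
r_i:=r(i)/N,\qquad \alpha_i:=r_i+q_i,\qquad\delta_i:=\delta(i),
\]
and $\Lambda$ is formed with the rates $r_i$. In case (A) we set $\theta_i:=\theta$. Throughout, $N$ is large. Constants do not depend on $N$, on $\beta$, or on the parameter $h$ introduced below.

Fix $\lambda$ larger than every $\psi_i(-\theta_i)$ and larger than every $\alpha_i$ for $N=1$. Let $W_i,\rho_i,\Phi_i$ belong to $X^i$ and this $\lambda$. Fix $\gamma\in(0,\min_i\theta_i)$ so small that, for $u\in(0,\gamma]$, we have $\kappa(-u)<0$ in case (A) and $\max_i\psi_i(-u)<0$ in case (B). There are $\varepsilon_0>0$ and a vector $\mathbf k$ with entries $k_i\ge1$ such that
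\begin{equation}\label{lund}
F_N(-\gamma)\mathbf k\le-\varepsilon_0\mathbf k\qquad\text{for all large $N$.}
\end{equation}
Indeed, take the Perron vector in case (A) and $k_i=1$ in case (B).

For a function $f$ on $\R\times E$ we write $f_i=f(\cdot,i)$ and $\nabla_hf(x,i):=f(x,i)-f(x-h,i)$, and we put
\[
(Kf)_i(x):=\sum_{j\ne i}q_{ij}\E[f_j(x+J_{ij})],\qquad (\cA f)_i:=(A_i-\alpha_i)f_i+(Kf)_i .
\]
Thus $\cA$ is the generator of $(X,H)$, including discounting. The index $i$ is dropped when the regime is fixed.

\section{An auxiliary problem with Poissonian dividends and audits}\label{sec4}

\subsection{The fixed point}
Fix $h\in(0,1]$ and levels $\ell_i\in\R$. In the auxiliary problem, opportunities to pay the amount $h$ arrive at rate $\delta_i/h$, and a surplus of at least $\ell_i$ is needed to use them. Audits arrive at rate $1/h$, and a deficit found at an audit must be covered or ends in default. Only the corresponding operator is needed. For bounded Borel $f$, put
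\begin{align*}
(Pf)_i(x)&:=h+f_i((x\vee\ell_i)-h)-\beta(\ell_i-x)^+,\qquad Mf:=f\vee Pf,\\
(Bf)_i(x)&:=f_i(x)1_{\{x\ge0\}}+(f_i(0)+\beta x)^+1_{\{x<0\}},\\
(\Theta f)_i&:=G_i^{\alpha_i+(\delta_i+1)/h}\Big[(Kf)_i+\frac{\delta_i}h(Mf)_i+\frac1h(Bf)_i\Big].
\end{align*}
The map $\Theta$ preserves order. It is a contraction in the supremum norm because $r_i>0$. Let $v_h$ be its fixed point, and define
\[
w_h:=\nabla_hv_h,\qquad g_h:=\frac{\delta}{h}(Mv_h-v_h),\qquad S_h:=\frac1h(v_h-Bv_h),\qquad a_h(i):=\frac{v_h(0,i)}\beta .
\]
The fixed point equation reads
\begin{equation}\label{eqh}
\cA v_h+g_h=S_h .
\end{equation}
Below, ``$\beta$-Lipschitz'' is an empty condition when $\beta=\infty$.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] The function $v_h$ is continuous, non-decreasing and $\beta$-Lipschitz, and $0\le v_h\le\max_i\delta_i/\min_ir_i$.
\item[(ii)] We have $0\le g_h\le\delta_i$, and $g_h=0$ on $(-\infty,\ell_i-h]$. The function $S_h$ is non-negative, vanishes on $[0,\infty)$, and is non-increasing on $[-a_h(i),\infty)$.
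\item[(iii)] There are constants $c_0>0$ and $x_1>0$, the latter depending on $(\ell_i)$, such that $v_h(x_1,i)\ge c_0N$ for all $i$.
\item[(iv)] In each regime $i$,
\begin{equation}\label{wineq}
(A_i-\lambda)w_h(x)+\frac{\delta_i}h1_{\{g_h(x-h)>0\}}\big(w_h(x-h)-w_h(x)\big)\le\nabla_hS_h(x).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The operators $M$ and $B$, and hence $\Theta$, preserve the class of non-negative, non-decreasing, $\beta$-Lipschitz functions. Also $\Theta$ does not increase the constant $\max_i\delta_i/\min_ir_i$, and resolvents of bounded functions are continuous. This gives (i). Part (ii) follows directly from (i) and $\beta>1$.

For (iii), let $\ell^*:=\max_i\ell_i\vee0$, and put
\[
z(x,i):=cNk_ie^{-\gamma(x-\ell^*)},\qquad f:=cN-z,\qquad c:=\frac{\min_i\delta_i\wedge\varepsilon_0e^{-\gamma}}{\max_ir(i)} .
\]
By \eqref{lund}, $\cA f\ge\varepsilon_0z-r_if$. For $x\le\ell^*$ we have $f\le0$, so $\cA f\ge0$. For $x>\ell^*$,
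\[
\cA f+\frac{\delta_i}h(Mf-f)\ge\varepsilon_0z-c\,r(i)+\delta_i(1-e^\gamma z)^+\ge0 .
\]
Since $M(f^+)\ge Mf\ge f$ and $B(f^+)\ge f$, it follows that $\Theta(f^+)\ge f$. Hence $\Theta(f^+)\ge f^+$, and iteration gives $v_h\ge f^+$. This proves (iii) with $c_0=c/2$.

For (iv), note that $Pv_h-v_h(\cdot-h)$ is non-decreasing. If $g_h(x-h)>0$, then
\[
\nabla_hMv_h(x)\ge\nabla_hPv_h(x)\ge w_h(x-h).
\]
Otherwise $\nabla_hMv_h(x)\ge w_h(x)$. Now apply $\nabla_h$ to \eqref{eqh}, and use that $(\lambda-\alpha_i)v_h+Kv_h$ is non-decreasing.
\end{proof}

\subsection{Passage to the limit}
Keep $N$, $\beta$ and $(\ell_i)$ fixed. By Helly's theorem we may let $h\downarrow0$ along a sequence such that $v_h$ converges to a right-continuous non-decreasing function $v$ at its continuity points, and $g_h\to g$ weakly$^*$ in $L^\infty$. From now on $h$ belongs to this sequence. Put $a(i):=v(0,i)/\beta$, so that $a_h\to a$.

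By \eqref{eqh}, the non-negative functions $S_h$ converge as distributions to a Radon measure $S\ge0$, and
\begin{equation}\label{eq}
\cA v+g=S\qquad\text{in the sense of distributions.}
\end{equation}
In particular $v_h-Bv_h=hS_h\to0$ in $L^1_{\rm loc}$, so
\begin{equation}\label{neg}
v(x,i)=(v(0,i)+\beta x)^+,\qquad x<0.
\end{equation}
By Lemma \ref{basic}, $v$ is bounded and $\beta$-Lipschitz, $v(x_1,i)\ge c_0N$, and $g_i\ge0$ vanishes on $(-\infty,\ell_i)$. The measure $S_i$ vanishes on $(0,\infty)$ and has a non-increasing density on $(-a(i),\infty)$.

\subsection{Slope estimates}
Fix $L_0\ge1$ so large that, for each $i$, the event
\begin{equation}\label{event}
\{X^i(1)-X^i(0)<-4,\text{ and $X^i$ has no jump below $-L_0$ during $[0,1]$}\}
\end{equation}
has positive probability. This is possible because $X^i$ is not a subordinator. We call the levels $(\ell_i)$ \emph{high} if $\ell_i\ge L_0+5$ and $\rho_i(\ell_i)<\rho_i(\ell_i-1)$ for all $i$. Since $\rho_i>\Phi_i=\rho_i(\infty)$, there are arbitrarily large high levels.

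\begin{lemma}\label{slope}
\begin{itemize}
\item[(a)] Let the levels be high. Then $v_i$ is continuous on $[0,\infty)$. There is a constant $c_1>0$ such that $v_i'\ge c_1(\beta\wedge N)$ on $(0,\ell_i+1)$ in the sense of measures, and $w_h\ge c_1(\beta\wedge N)h$ on $[\ell_i,\ell_i+1]$ for small $h$.
\item[(b)] Let $\ell_i=-1$ for all $i$, and suppose that $a_h(i)\ge3$ for all $i$ and $h$. Then $w_h\ge h$ on $[-1,-1+h]$ for small $h$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i$ and drop it from the notation. Let $Z$ move as $X^i$, with additional jumps $-h$ at rate $(\delta/h)1_{\{g_h(Z-h)>0\}}$. These jumps occur only when $Z>\ell$.

(a) \emph{Step 1: an inequality for $W$.} For $0<u\le s\le1$ put
\[
\Gamma_{s,u}(x):=\frac1u\Big(\frac{W(x+s)W(\ell+s-u)}{W(\ell+s)}-W(x+s-u)\Big).
\]
For $0\le s\le1$ put $\Gamma_{s,0}(x):=W'(x+s)-W(x+s)\rho(\ell+s)$. We claim that
\begin{equation}\label{Gamma}
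\Gamma_{s,u}(x)\ge c>0\qquad\text{for }0\le u\le s\le1,\ 0<x\le\ell-2 .
\end{equation}
Let $p:=\rho(\ell)/\rho(\ell-1)<1$. For $u>0$ let $I:=\int_{x+s-u}^{x+s}\rho\ge u\rho(\ell-1)$. Then
\[
\frac{u\,\Gamma_{s,u}(x)}{W(x+s)}\ge e^{-u\rho(\ell)}-e^{-I}\ge e^{-\rho(\ell)}\big(1-e^{-(1-p)I}\big)\ge e^{-\rho(\ell)}(1-p)(1-e^{-I}).
\]
Also $W(x+s)(1-e^{-I})=W(x+s)-W(x+s-u)\ge u\inf_{(0,\ell]}W'$. For $u=0$ we have $\Gamma_{s,0}(x)\ge(1-p)W'(x+s)$. This proves \eqref{Gamma}.

\emph{Step 2: the slope of $v$ on $(0,\ell-2)$.} By \eqref{eq}, $(A-\lambda)v=S-f-g$, where $f:=(\lambda-\alpha_i)v_i+(Kv)_i$ is non-negative and non-decreasing. Both $v$ and $Av$ vanish on $(-\infty,-a)$. Taking Laplace transforms therefore gives
\begin{equation}\label{volt}
v(x)=\int_{[-a,x]}W(x-y)\big(S(dy)-(f+g)(y)\,dy\big),\qquad x\ge0.
\end{equation}
In particular $v$ is continuous on $[0,\infty)$.

Suppose first that $a\le1$. The restriction of $S$ to $[-a,0]$ is a mixture of the uniform laws on $[-a,-a+u]$, $u\in[0,a]$, with some mixing measure $\varsigma$. By \eqref{volt}, its total mass is at least $c_0N/W(x_1+1)$. With $f^\circ:=f1_{[-a,\infty)}$, the left derivative of $v$ at $x\in(0,\ell]$ is
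\[
v'(x)=\int\frac{W(x+a)-W(x+a-u)}u\,\varsigma(du)-\int_{[-a,x)}W(x-y)\,df^\circ(y),
\]
where the quotient is read as $W'(x+a)$ for $u=0$. By log-concavity, the last integral divided by $W(x+a)$ is non-decreasing in $x$. Since $v'(\ell)\ge0$, we obtain for $0<x\le\ell-2$
\[
v'(x)\ge v'(x)-\frac{W(x+a)}{W(\ell+a)}v'(\ell)\ge\int\Gamma_{a,u}(x)\,\varsigma(du)\ge\frac{c\,c_0N}{W(x_1+1)} .
\]

Suppose next that $a>1$. Let $d$ be the convolution of $v'$ with a smooth probability density supported in $(0,\varepsilon)$, where $\varepsilon<a-1$. Then $d\ge0$, and $d=\beta$ on $[-1,0]$. Also $(A-\lambda)d\le0$ on $[0,\ell]$, because $S-f$ is non-increasing on $(-a,\ell)$. Let $T$ be the exit time of $X^i$ from $[0,\ell)$. By \eqref{exit} and the strong Markov property,
\[
\Gamma_{1,1}(x)=\frac{W(\ell)}{W(\ell+1)}\,\E_x\big[e^{-\lambda T}W(X^i(T)+1);X^i(T)\le0\big].
\]
Hence $d(x)\ge\beta\,\E_x[e^{-\lambda T};X^i(T)\in[-1,0]]\ge\beta c/W(1)$ on $(0,\ell-2]$. Let $\varepsilon\downarrow0$.

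In both cases $v'\ge c'(\beta\wedge N)$ on $(0,\ell-2)$ for a constant $c'>0$.

\emph{Step 3: the slope of $v_h$ near $\ell$.} We have $h^{-1}\int_{\ell-3}^{\ell-2}w_h\to v(\ell-2)-v(\ell-3)$. So for small $h$ there is $y\in[\ell-3,\ell-2]$ with $w_h(y)\ge\frac12c'(\beta\wedge N)h$. By \eqref{wineq}, $e^{-\lambda t}w_h(Z(t))$ is a non-negative supermartingale until $Z$ falls below $1$.

Start $Z$ at $x\in[\ell-2,\ell+1]$. On the event \eqref{event}, $Z$ passes below $y$ before time $1$, and at that moment it lies in $[y-L_0,y]\subset[2,y]$. From there it reaches $y$ before falling below $1$ with discounted probability at least $W(1)/W(\ell)$, by \eqref{exit}. Therefore $w_h(x)\ge c''w_h(y)$ on $[\ell-2,\ell+1]$. This is the bound on $w_h$. Letting $h\downarrow0$ extends the bound on $v'$ to $(0,\ell+1)$.

(b) On $[-2,0]$ we have $\nabla_hS_h=w_h/h-\beta$. Let $T$ be the exit time of $Z$ from $[-2,0]$. By \eqref{wineq},
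\[
w_h(x)\ge\beta\,\E_x\int_0^Te^{-(\lambda+1/h)t}\,dt=\beta h(1+o(1))
\]
uniformly in $x\in[-1,-1+h]$, because $\bP_x(T\le\sqrt h)\to0$. Since $\beta>1$, the claim follows.
\end{proof}

\section{Potentials of the dual process}\label{sec5}

\subsection{The dual process and Harnack inequalities}
Put $\ip fn:=\sum_i\mu_i\int f_in_i\,dx$ and $\hat q_{ij}:=\mu_jq_{ji}/\mu_i$. The adjoint of $\cA$ is
\[
(\hat\cA n)_i:=(\hat A_i-\alpha_i)n_i+(\hat Kn)_i,\qquad(\hat Kn)_i(y):=\sum_{j\ne i}\hat q_{ij}\E[n_j(y-J_{ji})].
\]
More precisely, the resolvents of $X^i$ and $-X^i$ are adjoint by Fubini's theorem, which gives
\begin{equation}\label{pair}
\ip{\cA m}n=\ip m{\hat\cA n}
\end{equation}
whenever $m,\cA m,n,\hat\cA n$ are bounded and the first two are integrable.

The operator $\hat\cA$ generates the \emph{dual process} $(Y,\hat H)$, discounted at the rates $r_i$. Here $\hat H$ has rates $\hat q_{ij}$, and $Y$ moves as $-X^i$ in state $i$ and jumps by $-J_{ji}$ at a transition from $i$ to $j$. A \emph{perturbed dual process} makes additional jumps $+h$ at a Borel rate $\eta(y,i)\in[0,\delta_i/h]$. It is constructed by thinning a Poisson clock, and it has no downward jumps. We call a function $n\ge0$ \emph{excessive} if
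\[
n(y,i)\ge\E_{(y,i)}\big[e^{-\Lambda(T)}n(Y(T),\hat H(T));T<\infty\big]\quad\text{for every stopping time $T$.}
\]

\begin{lemma}\label{harnack}
There is a constant $C_0$ such that, for large $N$, every excessive function $n$ of every perturbed dual process satisfies
\begin{align}
n_i(y)&\le e^{C_0(z-y)}n_i(z),&& y\le z,\label{H1}\\
n_i(z)&\le C_0e^{\theta_i(z-y)}n_i(y),&& y\le z,\label{H2}\\
\hat q_{ij}n_j(y)&\le C_0n_i(y),&& j\ne i.\label{H3}
\end{align}
\end{lemma}

\begin{proof}
By Assumption \ref{as1} there is $C>0$ with $\psi_i(C)-\delta_iC\ge\lambda$ for all $i$. Start at $(z,i)$. Before the first transition, $Y\le z-(X^i-h\mathsf P)$, where $X^i(0)=0$ and $\mathsf P$ is a Poisson process of rate $\delta_i/h$. The Laplace exponent of $X^i-h\mathsf P$ at $C$ is at least $\lambda\geq\alpha_i$. Since $Y$ has no downward jumps, it hits $y$ before the first transition with discounted probability at least $e^{-C(z-y)}$. This proves \eqref{H1}.

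Next choose $L\ge1+2\max_i\delta_i$ so large that $\bP(J_{ji}\ge-L)\ge\frac12$ and
\[
p:=\min_i\int_0^1\bP_0\Big(X^i(s)\le0,\ \sup_{t\le1}|X^i(t)|\le L\Big)ds>0 .
\]
By Markov's inequality, $\bP(h\mathsf P(1)\le L)\ge\frac12$. Start at $(y,i)$. With discounted probability at least $\hat q_{ij}e^{-\lambda}p/4$, the first transition is to $j$, the process stays in $[y-L,\infty)$ until then, and it lands in $[y,y+3L]$. Now \eqref{H1} gives \eqref{H3}.

For \eqref{H2}, kill the process at its first jump larger than $L$, and in case (B) also at the first transition. Consider the action of the unperturbed, undiscounted, killed generator on functions $e^{\theta_iy}\hat k_j$. In case (A) it is a matrix whose Perron root tends to $\kappa(-\theta)>0$ as $L\to\infty$. In case (B) it is a number that tends to $\psi_i(-\theta_i)>0$ as $L,N\to\infty$. Enlarge $L$ and fix $\varepsilon>0$ such that this root exceeds $3\varepsilon$ for large $N$. Let $\hat k>0$ be the eigenvector, with $\hat k=1$ in case (B). Additional upward jumps only increase $e^{\theta_iY}$. So when $\max_jr_j\le\varepsilon$, the killed process
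\[
e^{-\Lambda(t)-\varepsilon t}e^{\theta_iY(t)}\hat k_{\hat H(t)}
\]
is a local submartingale. Start at $(y,i)$ and let $T$ be the first time that $Y\ge z$. The stopped process is bounded and tends to zero on $\{T=\infty\}$. Also $Y(T)\in[z,z+L]$ if the process is alive at $T$. Hence
\[
\E_{(y,i)}\big[e^{-\Lambda(T)};\ T<\infty,\text{ alive at }T\big]\ge c\,e^{-\theta_i(z-y)} .
\]
On this event $n(Y(T),\hat H(T))\ge c'n_i(z)$. In case (B) this follows from \eqref{H1}, and in case (A) from \eqref{H1}, \eqref{H3} and irreducibility. This proves \eqref{H2}.
\end{proof}

\begin{remark}\label{remH}
The proof allows $r_i=0$. In case (B), the proofs of \eqref{H1} and \eqref{H2} use only the motion before the first transition. They therefore apply to every smooth $n_i\ge0$ for which $n_i(y-X^i)$ is a supermartingale for all $y$.
\end{remark}

\subsection{Convexity far from the boundary}
The next result is the core of the paper.

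\begin{proposition}\label{convex}
There is a constant $D$ such that the following holds for all large $N$. Let $n\ge0$ be bounded and continuous, satisfy \eqref{H1}--\eqref{H3}, and solve $\hat\cA n=0$ on $(-\infty,\ell)\times E$ in the sense of distributions. Then each $n_i$ is convex on $(-\infty,\ell-D)$.
\end{proposition}

\begin{proof}
The hypotheses are preserved by translation and, up to an arbitrarily small change of $\ell$, by mollification. So we may assume that $n$ is smooth with bounded derivatives. By \eqref{H1}--\eqref{H3}, either $n\equiv0$ or $n>0$, and we assume the latter.

In Steps 1 and 2 we consider a sequence $n^k$ of such functions with $N_k\to\infty$ and $\ell_k\to\infty$. We put $f_i^k:=n_i^k/n_i^k(0)$.

\emph{Step 1: limits are mixtures of exponentials.} By \eqref{H1} and \eqref{H2}, $e^{C_0y}f^k_i(y)$ is non-decreasing and $f_i^k(y)\le C_0e^{\theta_iy}+e^{-C_0y}$. By \eqref{H3}, the numbers $c^k_{ij}:=\hat q_{ij}n_j^k(0)/n_i^k(0)$ are bounded. Along a subsequence, $f^k\to f$ a.e.\ and $c^k_{ij}\to c_{ij}$. The exponential moments in Assumption \ref{as2} justify dominated convergence against test functions, so
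\begin{equation}\label{limsys}
(\hat A_i-q_i^\infty)f_i+\sum_{j\ne i}c_{ij}\E[f_j(\cdot-J_{ji})]=0\qquad\text{on }\R .
\end{equation}
Here $q_i^\infty=q_i$ in case (A) and $q_i^\infty=0$ in case (B).

Let $\cK$ be the cone of all non-negative distributional solutions $\phi$ of \eqref{limsys} with $\phi_i(y)=O(e^{\theta_iy}+e^{-C_0y})$. Every $\phi\in\cK$ has a version satisfying \eqref{H1} and \eqref{H2}. To see this, mollify $\phi$ and apply It\^o's formula and Remark \ref{remH}. In case (A) we have $c_{ij}=\hat q_{ij}s_j/s_i$ for a positive vector $s$, so $(s_i\phi_i)$ is a non-negative local martingale along the dual process. In case (B) we have $\hat A_i\phi_i\le0$.

It follows that the base $\{\phi\in\cK:\sum_i\int_0^1\phi_i=1\}$ is convex and compact in $L^1_{\rm loc}$. We now use the argument of Choquet and Deny. Let $\phi$ be an extreme point and let $z\in\R$. For large $C$, both $\phi(\cdot+z)$ and $C\phi-\phi(\cdot+z)$ lie in $\cK$. So $\phi(\cdot+z)$ is a multiple of $\phi$. Hence $\phi(y)=e^{uy}\phi(0)$ for some $u\in[-C_0,\max_i\theta_i]$.

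We cannot have $u\in(0,\gamma]$. For such $u$, the system \eqref{limsys} says that $\phi(0)$ is annihilated by a limit of matrices similar to the transposes of $F_{N_k}(-u)$. The determinant of this limit is $\det F(-u)$ in case (A) and $\prod_i\psi_i(-u)$ in case (B). Neither vanishes, by the choice of $\gamma$.

The Krein--Milman theorem and the growth bound on $f_i$ now give
\begin{equation}\label{mix}
f_i(y)=\int e^{uy}\,\nu_i(du)
\end{equation}
for a finite measure $\nu_i$ on $[-C_0,0]\cup[\gamma,\theta_i]$. As $f$ is continuous and $e^{C_0y}f^k$ is monotone, $f^k\to f$ locally uniformly. In particular each $\nu_i$ is a probability measure.

\emph{Step 2: derivatives.} For $n$ as in the statement, put $p:=n'+C_0n$. Then $p\ge0$ on $\R$ by \eqref{H1}, and on $(-\infty,\ell)$
\[
(\lambda-\hat A_i)p_i=\chi_i:=(\lambda-\alpha_i)p_i+(\hat Kp)_i\ge0 .
\]
Let $z>0$ and $y+z<\ell$. Run $-X^i$ from $y+\varepsilon$ until it leaves $(y,y+z]$, and discard the non-negative contribution of an upward exit. By \eqref{exit} and \eqref{res},
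\[
p_i(y+\varepsilon)\ge\frac{W_i(z-\varepsilon)}{W_i(z)}p_i(y)+\int_0^z\Big(\frac{W_i(z-\varepsilon)W_i(x)}{W_i(z)}-W_i(x-\varepsilon)\Big)\chi_i(y+x)\,dx .
\]
Subtract $p_i(y)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives
\begin{equation}\label{star}
p_i'(y)+\rho_i(z)p_i(y)\ge\int_{[0,z]}\chi_i(y+x)\big(W_i(dx)-\rho_i(z)W_i(x)\,dx\big).
\end{equation}
The measure on the right is non-negative because $\rho_i$ is non-increasing.

Put $p^k:=(f^k)'+C_0f^k$ and $p^\infty:=f'+C_0f$. By \eqref{star}, $e^{\rho_i(1)y}p_i^k(y)$ is non-decreasing on $(-\infty,\ell_k-1)$. Since $p^k\to p^\infty$ as distributions and $p^\infty$ is continuous, the convergence is locally uniform. Thus
\begin{equation}\label{C1}
(f^k)'\to f'\qquad\text{locally uniformly.}
\end{equation}

Suppose now that $\nu_i$ is carried by $[\gamma,\theta_i]$. By Fatou's lemma and \eqref{limsys}, the lower limit of $\chi^k_i(x)/n_i^k(0)$ is at least
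\[
(\lambda-\hat A_i)p_i^\infty(x)=\int(\lambda-\psi_i(-u))(u+C_0)e^{ux}\,\nu_i(du).
\]
Use \eqref{star} at $y=0$. Let $k\to\infty$ by Fatou's lemma, and then $z\to\infty$ by monotone convergence. By \eqref{WH2},
\[
\liminf_k(p_i^k)'(0)+\Phi_ip_i^\infty(0)\ge\int(\Phi_i+u)(u+C_0)\,\nu_i(du)=\Phi_ip_i^\infty(0)+(p_i^\infty)'(0).
\]
Together with \eqref{C1}, this yields
\begin{equation}\label{C2}
\liminf_k(f_i^k)''(0)\ge f_i''(0)\ge\gamma^2>0 .
\end{equation}

\emph{Step 3: exponential growth.} We claim that there is $D_1$ such that $n_i'>\frac\gamma2n_i$ on $(-\infty,\ell-D_1]$ for all large $N$ and all $n$ as above.

By \eqref{lund}, the Perron root of $F_N(-\gamma)$ is negative. So for some positive vector $\hat k$, the process $e^{\gamma Y}\hat k_{\hat H}$ is a supermartingale along the unperturbed dual process. Thus $Y$ reaches $[\ell,\infty)$ from $y$ with probability $O(e^{\gamma y})$. Since $n$ is bounded and $r_i>0$, Dynkin's formula gives $n_i(y)=O(e^{\gamma y})$ as $y\to-\infty$.

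If the claim fails, there are $i$, a sequence $n^k$ with $N_k\to\infty$, and points $y_k\le\ell_k-k$ at which $e^{-\gamma y/2}n^k_i(y)$ has non-positive derivative. This function tends to zero at $-\infty$, so its maximum over $(-\infty,y_k]$ is attained at a critical point. Translate that point to the origin and apply Steps 1 and 2. The limit satisfies $f_i(y)\le e^{\gamma y/2}$ for $y\le0$, and $f_i'(0)=\gamma/2$ by \eqref{C1}. By \eqref{mix}, the first property forces $\nu_i([-C_0,0])=0$. Hence $f_i'(0)\ge\gamma$, a contradiction.

\emph{Step 4: convexity.} If the proposition fails, then after translation there are $i$ and a sequence as in Step 1 with $(f^k_i)''(0)<0$. By Step 3, $f_i(y)\le e^{\gamma y/2}$ for $y\le0$. So $\nu_i$ is carried by $[\gamma,\theta_i]$, and \eqref{C2} gives a contradiction.
\end{proof}

\section{Optimal strategies for the problem with regime switching}\label{sec6}

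\subsection{Concavity by duality}
Fix high levels $\ell_i^*\ge D+3$, let $c_1$ be the corresponding constant of Lemma \ref{slope}(a), and put $\beta_0:=2\vee c_1^{-1}$. We use the auxiliary problem with the following levels.
\begin{itemize}
\item \emph{Case I: $\beta_0\le\beta\le\infty$.} Take $\ell_i:=\ell_i^*$, and let $N\ge\beta_0$.
\item \emph{Case II: $1<\beta<\beta_0$.} Take $\ell_i:=-1$. By Lemma \ref{basic}(i) and (iii),
\begin{equation}\label{alarge}
a_h(i)\ge c_0N/\beta_0-x_1,
\end{equation}
which is at least $3$ for large $N$.
\end{itemize}
In both cases Lemma \ref{slope} gives $w_h\ge h$ on $[\ell_i,\ell_i+h]$ for small $h$. Since $v_h$ is $\beta$-Lipschitz, it follows that
\begin{equation}\label{gh}
g_h=\frac{\delta_i}h(h-w_h)^+1_{[\ell_i,\infty)},\qquad g_h=0\ \text{ on }(-\infty,\ell_i+h].
\end{equation}

\begin{proposition}\label{conc}
There is $N_0$, independent of $\beta$, such that the following holds for $N\ge N_0$ and all small $h$. Each $w_h(\cdot,i)$ is non-increasing on $[\min_j\ell_j,\infty)$ in Case I, and on $[2h,\infty)$ in Case II.
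\end{proposition}

\begin{proof}
Let $0<\xi\le h^2$ and $m:=-\nabla_\xi w_h$. This function is continuous, and it is integrable because $v_h$ is bounded and monotone. It suffices to prove that $\ip m\varphi\ge0$ for every bounded Borel $\varphi\ge0$ that vanishes outside the stated half-line.

By \eqref{gh}, we have $\nabla_\xi g_h=\eta m$ for a Borel function $\eta(x,i)\in[0,\delta_i/h]$ that vanishes for $x\le\ell_i$. Applying $-\nabla_h\nabla_\xi$ to \eqref{eqh} gives the linear equation
\begin{equation}\label{FP}
\cA m-\nabla_h(\eta m)=-\nabla_h\nabla_\xi S_h .
\end{equation}

\emph{Case I.} Consider the perturbed dual process with rate $\eta$, and let
\begin{equation}\label{pot}
n(y,i):=\E_{(y,i)}\int_0^\infty e^{-\Lambda(t)}\varphi(Y(t),\hat H(t))\,dt .
\end{equation}
This function is bounded and excessive. Conditioning on the first transition or ring of the clock shows that it is continuous and that
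\[
\hat\cA n+\eta\,(n(\cdot+h)-n)=-\varphi .
\]
By \eqref{pair} and \eqref{FP},
\begin{equation}\label{key}
\ip m\varphi=\big\langle S_h,\ n(\cdot+h+\xi)-n(\cdot+h)-n(\cdot+\xi)+n\big\rangle .
\end{equation}
Both $\eta$ and $\varphi$ vanish below $\min_j\ell_j\ge D+3$. By Lemma \ref{harnack} and Proposition \ref{convex}, $n$ is convex on $(-\infty,3)$. Since $S_h\ge0$ vanishes on $[0,\infty)$, the right side of \eqref{key} is non-negative.

\emph{Case II, Step 1: the duality formula.} Here the bail-outs are made part of the dual dynamics. Fix a regime. Let $v^0(x):=v_h(x)$ for $x\ge0$ and $v^0(x):=v_h(0)+\beta x$ for $x<0$. Then $Bv_h(x)=v^0(x)+\beta(-a_h-x)^+$, so
\[
-\nabla_h\nabla_\xi Bv_h=m^0-\beta h\xi\,\vartheta^-,\qquad m^0:=-\nabla_h\nabla_\xi v^0,
\]
where $\vartheta^-$ is a probability density on $[-a_h,-a_h+2h]$.

The function $m^0-m1_{[\xi,\infty)}$ vanishes outside $[0,2h]$, and it is non-negative. Indeed, for $x<\xi$ it equals $\beta h-\nabla_hv^0(x)$. For $x\ge\xi$ it equals $e(x-h-\xi)-e(x-h)$, where $e:=v_h-v^0$ is non-increasing. Since $m$ and $\nabla_h\nabla_\xi Bv_h$ have integral zero, there is a probability density $\vartheta$ on $[0,2h]$ with
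\[
m^0-m1_{[\xi,\infty)}=\Big(\beta h\xi+\int_{-\infty}^\xi m\Big)\vartheta .
\]
The right side of \eqref{FP} therefore equals
\[
\frac1h\Big(m1_{(-\infty,\xi)}-\vartheta\int_{-\infty}^\xi m\Big)-\beta\xi(\vartheta-\vartheta^-).
\]
Add \emph{resets} to the perturbed dual process: while $Y<\xi$ and $\hat H=i$, at rate $1/h$, move $Y$ to a point with density $\vartheta_i$. Define $n$ by \eqref{pot} for this process, and put $n_i^0:=\int n_i\vartheta_i$. Then
\[
\hat\cA n+\eta\,(n(\cdot+h)-n)+h^{-1}1_{(-\infty,\xi)}(n^0-n)=-\varphi ,
\]
and \eqref{pair} gives
\begin{equation}\label{key2}
\ip m\varphi=\beta\xi\sum_i\mu_i\Big(n_i^0-\int n_i\vartheta_i^-\Big).
\end{equation}

\emph{Case II, Step 2: growth of $n$.} Put $n^*:=\max_in^0_i$. We claim that, for small $h$,
\begin{equation}\label{grow}
n_j(z)\le Cn^*e^{\theta_jz},\qquad z\ge\xi .
\end{equation}
Let $L$ and $\varepsilon$ be as in the proof of Lemma \ref{harnack}. Resets do not affect the proof of \eqref{H1} for $y\ge\xi$, nor that of \eqref{H3} for $y\ge L+1$. A reset lands in $[0,2h]$ and lowers $Y$ by at most $\xi\le h^2$. So resets reduce the growth rate of $e^{\theta_iY}$ by at most $\theta_ih\le\varepsilon$, and the proof of \eqref{H2} remains valid for $z\ge L+1$. Averaging \eqref{H2} over $y$ with density $\vartheta_j$ gives \eqref{grow} for $z\ge L+1$. Then \eqref{H1} extends it to $z\ge\xi$.

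\emph{Case II, Step 3: the sign of \eqref{key2}.} Let $Y^\circ$ be the perturbed dual process without resets, started at $y\le-1$, and let $T$ be its entrance time into $[\xi,\infty)$. Let $\mathbf e$ be an independent exponential time of rate $1/h$, which represents the first reset. Stopping at $T\wedge\mathbf e$ gives
\begin{equation}\label{split}
n_i(y)\le\bar n_i+\E_{(y,i)}\big[e^{-T/h}n(Y^\circ(T),\hat H(T));T<\infty\big],\qquad\bar n_i:=\E_i\big[e^{-\Lambda(\mathbf e)}n^0_{\hat H(\mathbf e)}\big].
\end{equation}
The vector $\bar n$ solves $(1+h\alpha_i)\bar n_i=n_i^0+h\sum_{j\ne i}\hat q_{ij}\bar n_j$. Multiplying by $\mu_i$ and summing, we find
\begin{equation}\label{gain}
\sum_i\mu_i(n_i^0-\bar n_i)=h\sum_i\mu_ir_i\bar n_i\ge\frac{c\,hn^*}N .
\end{equation}

Let $\phi_j(z)$ be $e^{\theta_jz}$ times a fixed smooth cutoff with values in $[0,1]$, equal to $0$ for $z\le-1$ and to $1$ for $z\ge0$. Applied to $\phi$ on $(-\infty,1]$, or to $e^{\gamma z}$ on $\R$, the generator of $(Y^\circ,\hat H)$ is at most $Ce^{\gamma z}$. By \eqref{grow}, Dynkin's formula and $\phi(y)=0$, the last term of \eqref{split} is at most
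\[
Cn^*\int_0^\infty e^{-t/h}\,\E_{(y,i)}\big[e^{\gamma Y^\circ(t)}\big]dt\le C'hn^*e^{\gamma y}
\]
for small $h$. Combining this with \eqref{alarge}, \eqref{key2} and \eqref{gain}, we obtain
\[
\ip m\varphi\ge\beta\xi hn^*\Big(\frac cN-C''e^{-\gamma c_0N/\beta_0}\Big).
\]
This is non-negative for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $N\ge N_0$ and let $v$ be the limit constructed in Section \ref{sec4}. The functions $w_h/h$ converge to $v'$ as distributions. By Proposition \ref{conc}, $v_i$ is concave on $[\min_j\ell_j^*,\infty)$ in Case I and on $[0,\infty)$ in Case II, and $w_h/h\to v'$ a.e.\ on these half-lines.

In Case I, Lemma \ref{slope}(a) gives $v_i'\ge1$ on $(0,\ell_i+1)$. In Case II, $w_h/h\le\beta$ converges weakly to $\beta$ on $(-1,0)$, hence in $L^1$, so $g=0$ there. Since $v$ is bounded, \eqref{gh} shows in both cases that there is $b(i)\in[0,\infty)$ with
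\begin{equation}\label{thr}
v_i'\ge1\text{ on }(0,b(i)),\qquad v_i'\le1\text{ on }(b(i),\infty),\qquad g_i=\delta_i(1-v_i')1_{(b(i),\infty)} .
\end{equation}
In Case I we may take $b(i)\ge\ell_i+1$. So in both cases $v_i$ is Lipschitz near $b(i)$. It remains to show that $V\le v\le V_{\pi^{a,b}}$ on $[0,\infty)\times E$. Let $\zeta$ be a smooth probability density supported in $(0,1)$.

\emph{The inequality $V\le v$.} Put $v^\varepsilon(x,i):=\int v(x+\varepsilon u,i)\zeta(u)\,du$. This function is non-negative, bounded and smooth, its derivatives are bounded, and $(v^\varepsilon)'\le\beta$. Since $S$ vanishes on $(0,\infty)$, \eqref{eq} and \eqref{thr} give
\[
\cA v^\varepsilon+l\,(1-(v^\varepsilon)')\le0\qquad\text{for }x\ge0,\ l\in[0,\delta_i].
\]
For any strategy, It\^o's formula then yields
\[
v^\varepsilon(x,i)\ge\E_{(x,i)}\Big[\int_0^{t\wedge\tau}e^{-\Lambda(s)}l(s)\,ds-\beta\int_{[0,t\wedge\tau]}e^{-\Lambda(s)}dR(s)\Big].
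\]
Letting $t\to\infty$ and $\varepsilon\downarrow0$ gives $V\le v$.

\emph{The inequality $v\le V_{\pi^{a,b}}$.} Now mollify from the other side. Put $v_\varepsilon(x,i):=\int v(x-\varepsilon u,i)\zeta(u)\,du$, and define $g_\varepsilon$ in the same way. Since $S\ge0$, we have $\cA v_\varepsilon\ge-g_\varepsilon$ on $\R\times E$.

By \eqref{neg}, $v_\varepsilon(\cdot,i)$ vanishes on $(-\infty,-a(i)]$. So $v_\varepsilon(U(\tau),H(\tau))=0$ under $\pi^{a,b}$. If $a(i)>0$ and $\varepsilon<a(i)/2$, then $v_\varepsilon'(0,i)=\beta$ and
\[
v_\varepsilon(0,i)-v_\varepsilon(-z,i)\ge\beta z-\beta\varepsilon1_{\{z>a(i)/2\}},\qquad0\le z\le a(i).
\]
The expected discounted number of jumps of $X$ larger than a fixed size is finite. Hence It\^o's formula under $\pi^{a,b}$ shows that the expected discounted injections are finite and that
\[
v_\varepsilon(x,i)\le\E_{(x,i)}\Big[\int_0^\tau e^{-\Lambda(t)}\big(g_\varepsilon+l(t)v_\varepsilon'\big)(U(t),H(t))\,dt-\beta\int_{[0,\tau]}e^{-\Lambda(t)}dR(t)\Big]+O(\varepsilon).
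\]
By \eqref{thr}, $g_\varepsilon+l(t)v_\varepsilon'$ equals $l(t)$ unless $b(H(t))<U(t)\le b(H(t))+\varepsilon$. On that set it is bounded uniformly in $\varepsilon$. Dominated convergence gives $v(x-,i)\le V_{\pi^{a,b}}(x,i)$.

This is the claim, except when $x=0$ and $\beta=\infty$. In that case, if $X^i$ has unbounded variation, then $W_i(0)=0$, and $v(0,i)=0$ by \eqref{volt}. If $X^i$ has bounded variation, the surplus is positive for all small $t>0$. The claim then follows from the Markov property at time $t\downarrow0$ and the right-continuity of $v$.

Thus $V=v=V_{\pi^{a,b}}$ and $a(i)=V(0,i)/\beta$. The concavity assertion holds with $\ell=\min_j\ell_j^*$. \qed

\appendix
\section{Proof of Proposition \ref{counter}}\label{secA}

Let $X$ have premium rate $2$, and let claims of size $z_k$ arrive at rate
\[
p_k:=2^{-k}z_k^{-1}e^{-\varrho(z_k)},\qquad k\ge1,
\]
where $1=z_1<z_2<\cdots$. Then $\E_0[X(1)]\ge1$, $\sum_kp_k\le1$ and $\sum_kp_ke^{\varrho(z_k)}<\infty$.

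\subsection{Choice of the claim sizes}
Suppose that $z_1,\dots,z_{k-1}$ have been chosen, with $k\ge2$. Let $W,\rho,\Phi$ belong to the process that has only these claims, and to a rate $\lambda\in(0,2]$. Let $\gamma_k>0$ be the Lundberg exponent of that process. We have $\lambda/2\le\Phi\le\lambda$ and $W\ge\frac12$ on $[0,\infty)$. So \eqref{WH} and Lundberg's inequality give
\[
\rho(x)-\Phi\le2\int_{x-1}^x(\rho-\Phi)W\le2e^{-\gamma_k(x-1)},\qquad x>1 .
\]
Suppose that $W'\ge W'(b)$ on $(0,b]$. For $1<x<b$ we then have
\[
\frac1\Phi\ge\frac{W(b)}{W'(b)}\ge\frac1{\rho(x)}+b-x .
\]
Hence $b\le x+8\lambda^{-2}e^{-\gamma_k(x-1)}$ for every $x>1$. Taking $x=1+2\gamma_k^{-1}\log(3/\lambda)$ gives
\begin{equation}\label{blog}
b\le2+2\gamma_k^{-1}\log(3/\lambda).
\end{equation}
Since $\varrho(z)=o(z)$, we can choose $z_k>2z_{k-1}$ so large that $2+2\gamma_k^{-1}\log(3/p_k)<z_k/2$.

\subsection{Failure of threshold optimality}
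Suppose that, for each $r$ in some interval $(0,r_0]$ with $r_0\le1$, a strategy $\pi^{0,b}$ with $b=b_r$ is optimal for all initial capitals. Extend $V$ by zero to $(-\infty,0)$ and put
\[
I(x):=rV(x)+\sum_kp_k\big(V(x)-V(x-z_k)\big).
\]
Conditioning on the first claim shows that $V$ is absolutely continuous on $[0,\infty)$. Its right derivative satisfies $(2-l)V_+'+l=I$, where $l=\delta1_{[b,\infty)}$. Paying at another rate $l'\in[0,\delta]$ for a short time cannot improve the value, so $(2-l')V_+'+l'\le I$. Therefore
\[
V_+'\ge1\text{ on }[0,b),\qquad V'_+\le1\text{ on }[b,\infty),\qquad 2V_+'+\delta(1-V'_+)^+=I .
\]
In particular $V_+'$ is continuous away from the points $z_k$, and the set $\mathcal M_r$ of maximizers of $V(x)-x$ on $[0,\infty)$ is a compact interval containing $b_r$.

We claim that $\mathcal M_r$ does not meet $(z_k/2,z_k)$ for any $k\ge2$. Suppose that it contains such a point $b'$. Then $V_+'\ge1=V'(b')$ and $2V_+'=I$ on $[0,b']$. On this interval, claims of size at least $z_k$ act as additional discounting. So $V$ is a multiple there of the function $W$ above, with $\lambda=r+\sum_{j\ge k}p_j\in[p_k,2]$. Now \eqref{blog} gives $b'<z_k/2$, a contradiction.

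The value functions for two discount rates $r,r'$ differ by at most $\delta|1/r-1/r'|$, and $\mathcal M_r\subset[0,\delta/r]$. Hence $r\mapsto\mathcal M_r$ is upper hemicontinuous with connected values, and $\bigcup_{r\le r_0}\mathcal M_r$ is connected.

This union is also unbounded. Indeed, paying at a small constant rate shows that $V(0)\to\infty$ as $r\downarrow0$, while
\[
V(0)\sum_{k:\,z_k>b_r}p_k\le I(b_r)\le2 .
\]
So $b_r\to\infty$. An unbounded connected subset of $[0,\infty)$ cannot avoid all the intervals $(z_k/2,z_k)$. This contradiction proves the proposition. \qed

\end{document}
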